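\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\Qb}{\overline{\mathbb Q}^{\times}}

\begin{document}

\title{On the Location of Leaders in Generalized Stars, Subdivided Graphs and Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{abstract}
A leader set controls an undirected graph exactly when it meets every minimal perfect critical vertex set (MPCVS), that is, every minimal support of a Laplacian eigenvector. Dai, Yu and Xie proved that the vertices omitted by an MPCVS of a path are equally spaced, with a prime gap. We extend this to the subdivisions of any fixed connected graph $H$: along each subdivided edge, the gap is a prime or has all its prime factors in a finite set depending only on $H$. Controllability of these graphs, under any leader set, is characterized by finitely many gcd tests, which we do not compute explicitly, and a rank condition of bounded size. For generalized stars all MPCVSs are listed explicitly. For every tree, a polynomial time algorithm finds a controlling leader set of at most twice the minimum size. Finding the minimum is NP-hard even for generalized stars. Assuming the Unique Games Conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the factor 2 is best possible.

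\medskip
\noindent\textbf{keyword}
controllability, leaders location, generalized star, subdivision, tree

\section{Introduction}
In a leader-follower network, a few agents receive external inputs and the others follow a neighbor-based rule. Whether the network can be controlled depends on where the leaders are placed. On a path the answer is given by prime divisors of the number of vertices \cite{PN,DYX}. This paper asks how much of that description survives in graphs assembled from several paths, and how well a smallest leader set can be found in a tree.

\subsection{Literature Review}
The model is due to Tanner \cite{Tanner}. Parlangeli and Notarstefano characterized the controlling sets of paths and cycles \cite{PN}, and later studied grids \cite{NP}. Dai, Yu and Xie \cite{DYX} introduced minimal perfect critical vertex sets (MPCVSs). Their main result, Theorem 3 there, says that the MPCVSs of a path, other than the whole vertex set, are obtained by deleting the positions congruent to $(p+1)/2$ modulo $p$, where $p$ is an odd prime dividing the number of vertices. Their Theorem 4 treats the MPCVSs lying in two pendant paths attached to a common vertex.

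For trees, Ji, Lin and Yu \cite{JLY} gave a criterion in terms of downer branches. The zeros of eigenvectors of trees were studied in \cite{Fiedler,BK}. Dai \cite{Dai21,Dai22} obtained necessary conditions for MPCVSs of trees and treated several special families. Hsu \cite{Hsu} studied multi-chain systems with one leader, and Parlangeli \cite{Par25} gave position-based controllability tests for starlike trees. We have not compared the full texts of these two papers with Corollary \ref{cor:star}, which may overlap with them.

Olshevsky \cite{Ol} showed that, for general linear systems, the best approximation factor for the least number of actuated variables is of order $\log n$ unless $\mathrm P=\mathrm{NP}$; see also the survey \cite{Survey}. His hard instances are not Laplacians of trees, and we know of no earlier constant factor algorithm for all trees.

This paper goes beyond the path theorem of \cite{DYX} in three ways. First, Theorem \ref{thm:star} lists all MPCVSs of generalized stars. The path theorem is the case of two legs, and the list contains a family missed in \cite{DYX}. Second, Theorems \ref{thm:test} and \ref{thm:prime} extend the arithmetic criterion, and the primality of the gap apart from finitely many exceptional prime factors, to the subdivisions of every fixed connected graph. Here we adapt a method for common roots of sparse polynomials from \cite{FGS,ALS}. Third, Theorem \ref{thm:alg} lowers the approximation factor from order $\log n$ to 2 on all trees, and Theorem \ref{thm:hard} gives a conditional matching lower bound.

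\subsection{Notations and Preliminary Results}
All graphs are finite, simple, undirected and unweighted. Let $G=(V,E)$ be connected with $n$ vertices, and let $\mathbf L$ be its Laplacian. Unless stated otherwise, an eigenvector is a nonzero eigenvector of $\mathbf L$. The support of $\mathbf y$ is $\{v:y(v)\ne0\}$. The restriction of $\mathbf y$ to $X\subseteq V$, extended by zero, is denoted by $\mathbf y_X$.

For a leader set $C$ with followers $F=V\setminus C$, we say that $C$ \emph{controls} $G$ if $\dot{\mathbf x}=\mathbf L_{F\to F}\mathbf x+\mathbf L_{F\to C}\mathbf u$ is controllable. Here $\mathbf L_{X\to Y}$ is the submatrix with rows $X$ and columns $Y$. The Popov--Belevitch--Hautus test takes the following form.

\begin{proposition}[see {\cite[Proposition 2]{DYX}}]\label{prop:pbh}
A set $C$ controls $G$ if and only if no eigenvector vanishes on all of $C$.
\end{proposition}

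Section \ref{sec:def} contains the definitions. Generalized stars are treated in Section \ref{sec:star}, subdivisions of an arbitrary graph in Section \ref{sec:sub}, and minimum leader sets of trees in Section \ref{sec:tree}. Section \ref{sec:end} concludes the paper.

\section{Minimal Perfect Critical Vertex Set}\label{sec:def}

\begin{definition}[\cite{DYX}]
A set $S\subseteq V$ is \emph{critical} if it contains the support of an eigenvector, and \emph{perfect critical} if it equals such a support. An \emph{MPCVS} is a perfect critical set that is minimal under inclusion.
\end{definition}

Thus the MPCVSs are the minimal critical sets. By Proposition \ref{prop:pbh}, $C$ controls $G$ if and only if $V\setminus C$ is not critical, that is, if and only if $C$ meets every MPCVS.

\begin{definition}
For $X\subseteq V$, let $\tau(X)$ be the least size of a set $D\subseteq X$ such that $X\setminus D$ is not critical. Such a set of size $\tau(X)$ is \emph{optimal} for $X$.
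\end{definition}

The minimum number of leaders is $\tau(V)$. If $X_1,\dots,X_k$ are disjoint subsets of $X$, then intersecting an optimal set for $X$ with each $X_i$ gives
\begin{equation}\label{eq:super}
\tau(X_1)+\dots+\tau(X_k)\le\tau(X).
\end{equation}

\begin{remark}\label{rem:poly}
Kalman's rank condition decides in polynomial time whether a set is critical. So for fixed $k$, exhaustive search decides in polynomial time whether $\tau(X)\le k$, and finds an optimal set if so.
\end{remark}

\section{Minimal Perfect Critical Vertex Set of Generalized Stars}\label{sec:star}

In this section $G$ consists of a center $v_0$ and $t\ge2$ legs. The $i$-th leg is a path with vertex set $P_i$ of size $n_i\ge1$. Its vertices have \emph{positions} $1,\dots,n_i$, where position 1 is a leaf and position $n_i$ is adjacent to $v_0$. Put $q_i=2n_i+1$. For odd $d\ge3$, let
\begin{align*}
Z_d&=\{\text{leg vertices whose position $j$ satisfies } d\mid 2j-1\},\\
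\Lambda_d&=\{2+2\cos(2k\pi/d):\gcd(k,d)=1\}.
\end{align*}
The sets $\Lambda_d$ are pairwise disjoint, and each is a full set of algebraic conjugates.

\subsection{Spectral Properties}
Define polynomials by $\phi_0=1$, $\phi_1=1-\lambda$ and $\phi_{j+1}=(2-\lambda)\phi_j-\phi_{j-1}$. Regard $v_0$ as position $n_i+1$ of the $i$-th leg. Then $\mathbf{Ly}=\lambda\mathbf y$ holds at the vertices of $P_i$ if and only if, for some $c_i$,
\begin{equation}\label{eq:leg}
y(\text{position } j)=c_i\,\phi_{j-1}(\lambda)\qquad(1\le j\le n_i+1).
\end{equation}
Induction gives the familiar formula (compare \cite[Proposition 4]{DYX})
\begin{equation}\label{eq:phi}
\phi_j(4\cos^2\alpha)=(-1)^j\,\frac{\sin(2j+1)\alpha}{\sin\alpha}.
\end{equation}
The values $\alpha=k\pi/(2j+1)$, $1\le k\le j$, give all $j$ roots of $\phi_j$. Hence
\begin{equation}\label{eq:roots}
\phi_j(\lambda)=0\iff\lambda\in\Lambda_d\text{ for some divisor $d\ge3$ of }2j+1.
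\end{equation}

The difficulty lies in the eigenvectors that vanish somewhere but not at the center. They lead to the following equation.

\begin{lemma}\label{lem:cot}
Let $d\ge3$ be odd, $\alpha=\pi/d$ and $f(r)=1-\tan\alpha\cot r\alpha$. Let $r_1,\dots,r_t\in\{1,\dots,d-1\}$. Then $\sum_kf(r_k)=2$ if and only if there are $i\ne j$ such that $r_i+r_j=d$ and $r_k=1$ for all $k\ne i,j$.
\end{lemma}

\begin{proof}
The function $f$ is strictly increasing on $\{1,\dots,d-1\}$, with $f(1)=0$ and $f(d-r)=2-f(r)$. This proves sufficiency, and also necessity when at most two of the $r_k$ exceed 1.

Since $x\cot x$ is strictly decreasing on $(0,\pi)$, we have $f(r)>1-1/r\ge1/2$ for $r\ge2$. So a solution has at most three entries exceeding 1. Suppose it has three, say $a\le b\le c$. Then $1/a+1/b+1/c>1$, so $(a,b,c)$ is one of
\[(2,2,c),\quad(2,3,3),\quad(2,3,4),\quad(2,3,5).\]
In the first case, $2f(2)=1+\tan^2\alpha$ gives $\cot c\alpha=\tan\alpha$. Hence $d=2c+2$, which is even.

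For the other cases put $\zeta=e^{2\pi \mathrm i/d}$ and $\lambda=4\cos^2\alpha=2+\zeta+\zeta^{-1}$. From $f(r)=\sin((r-1)\alpha)/(\cos\alpha\sin r\alpha)$ we get
\[f(2)=\frac2\lambda,\quad f(3)=\frac2{\lambda-1},\quad f(4)=\frac{2(\lambda-1)}{\lambda(\lambda-2)},\quad f(5)=\frac{2(\lambda-2)}{\lambda^2-3\lambda+1}.\]
After clearing denominators, the three equations become
\begin{align}
0&=\lambda^2-4\lambda+1=\zeta^{-2}\Phi_{12}(\zeta),\notag\\
0&=\lambda^3-6\lambda^2+9\lambda-3=\zeta^{-3}\Phi_{18}(\zeta),\notag\\
0&=\lambda^4-7\lambda^3+14\lambda^2-8\lambda+1=\zeta^{-4}\Phi_{30}(\zeta),\label{eq:e8}
\end{align}
where $\Phi_k$ is the $k$-th cyclotomic polynomial. So $d$ is 12, 18 or 30. Every case contradicts the oddness of $d$.
\end{proof}

\begin{remark}
The excluded triples are those of the Dynkin diagrams $D_{c+2}$, $E_6$, $E_7$, $E_8$, and the values of $d$ are their Coxeter numbers. The same list appears in the classification of graphs with spectral radius below 2 \cite{Smith}.
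\end{remark}

\begin{lemma}\label{lem:center}
Let $d\ge3$ be an odd number dividing no $q_i$, and let $\lambda\in\Lambda_d$. There is an eigenvector for $\lambda$ with $y(v_0)\neq0$ if and only if $d$ divides $n$ and at least $t-2$ of the $n_i$. The support of such an eigenvector is $V\setminus Z_d$.
\end{lemma}

\begin{proof}
By \eqref{eq:roots}, $\phi_{n_i}(\lambda)\ne0$ for all $i$. Normalize $y(v_0)=1$. Then \eqref{eq:leg} forces $c_i=1/\phi_{n_i}(\lambda)$, and the support is $V\setminus Z_d$. This vector is an eigenvector exactly when the equation at $v_0$ holds:
\[\sum_{i=1}^t\Bigl(1-\frac{\phi_{n_i-1}(\lambda)}{\phi_{n_i}(\lambda)}\Bigr)=\lambda .\]
The equation has rational coefficients, so we may replace $\lambda$ by its conjugate $4\cos^2\alpha$ with $\alpha=\pi/d$. By \eqref{eq:phi}, the $i$-th term is
\[1+\frac{\sin(q_i-2)\alpha}{\sin q_i\alpha}=1+\cos2\alpha-\sin2\alpha\cot q_i\alpha=\frac\lambda2 f(r_i),\]
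where $r_i$ is the residue of $q_i$ modulo $d$. By Lemma \ref{lem:cot}, the equation holds if and only if, for some $i\ne j$, we have $d\mid n_i+n_j+1$ and $d\mid n_k$ for all $k\ne i,j$. Since $n=1+\sum_k n_k$, this is the stated condition.
\end{proof}

\subsection{Equivalence Characterization}
Call an odd prime $p$ \emph{central} if it divides $n$, divides at least $t-2$ of the $n_i$, and divides no $q_i$.

\begin{theorem}\label{thm:star}
The MPCVSs of a generalized star other than $V$ are exactly the following sets:
\begin{itemize}
\item[(i)] $S_{ij}^p=(P_i\cup P_j)\setminus Z_p$, where $i<j$ and $p$ is a prime dividing $q_i$ and $q_j$;
\item[(ii)] $S^p=V\setminus Z_p$, where $p$ is a central prime.
\end{itemize}
If there are no such sets, then $V$ is the only MPCVS.
\end{theorem}

\begin{proof}
\emph{Each listed set is a support.} For (ii) this is Lemma \ref{lem:center}. For (i), take $\lambda\in\Lambda_p$, use \eqref{eq:leg} on legs $i$ and $j$, and put zero elsewhere. The value at $v_0$ is zero. Since $\phi_{n_i-1}(\lambda)$ and $\phi_{n_j-1}(\lambda)$ are nonzero, we can choose $c_i,c_j\ne0$ so that the two values next to $v_0$ cancel. This gives an eigenvector with support $S_{ij}^p$.

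\emph{Each support other than $V$ contains a listed set.} Let $\mathbf y$ be an eigenvector for $\lambda$ with a zero entry. Suppose first that $y(v_0)=0$. Some $c_i$ is nonzero, so $\lambda\in\Lambda_d$ for some $d$. Every leg with $c_i\ne0$ has $d\mid q_i$, and so has a nonzero value next to $v_0$. By the equation at $v_0$ there are at least two such legs, say $i<j$. For a prime $p\mid d$ we have $Z_d\subseteq Z_p$, so the support contains $S_{ij}^p$.

Suppose next that $y(v_0)\ne0$. Then all $c_i$ and all $\phi_{n_i}(\lambda)$ are nonzero. The zero entry forces $\lambda\in\Lambda_d$ for some $d$, which divides no $q_i$. By Lemma \ref{lem:center} the support is $V\setminus Z_d$, and there are $i<j$ such that $d\mid q_i+q_j$ and $q_k\equiv1\pmod d$ for $k\ne i,j$. A prime $p\mid d$ is therefore central or divides both $q_i$ and $q_j$. Accordingly, the support contains $S^p$ or $S_{ij}^p$.

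\emph{No listed set contains another.} A leg vertex in position $(p+1)/2$ lies in $Z_p$, and in no $Z_{p'}$ for a prime $p'\ne p$. A different listed set inside $S_{ij}^p$ avoids $v_0$ and the other leaves, so it is $S_{ij}^{p'}$ with $p'\ne p$. Then $q_i\ge3p$, so leg $i$ has a vertex in position $(p+1)/2$. This vertex lies in $S_{ij}^{p'}\setminus S_{ij}^p$, a contradiction.

A different listed set inside $S^p$ contains $(P_i\cup P_j)\setminus Z_{p'}$ for some $i\neq j$ and some prime $p'\ne p$. So $n_i,n_j\le(p-1)/2$. Neither is divisible by $p$, so all other $n_k$ are, and $p\mid n_i+n_j+1$. This forces $q_i=p$, although $p$ is central. The same argument shows that $Z_p\neq\emptyset$, so $S^p\ne V$.
\end{proof}

\subsection{Leaders Location and an Example}
Let $\Gamma$ be the graph on $\{1,\dots,t\}$ in which distinct $i,j$ are adjacent when $\gcd(q_i,q_j)>1$. Let $\mathrm{vc}(\Gamma)$ be the least size of a vertex cover of $\Gamma$.

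\begin{corollary}\label{cor:star}
A nonempty set $C$ controls a generalized star if and only if
\begin{itemize}
\item[(i)] for each odd prime $p$, all but at most one of the legs with $p\mid q_i$ contain a vertex of $C\setminus Z_p$, and
\item[(ii)] $C\not\subseteq Z_p$ for each central prime $p$.
\end{itemize}
The minimum number of leaders is $\max\{1,\mathrm{vc}(\Gamma)\}$.
\end{corollary}

\begin{proof}
The two conditions say that $C$ meets every set in Theorem \ref{thm:star}. By (i), the legs that meet a controlling set form a vertex cover of $\Gamma$. Conversely, no leaf lies in any $Z_p$, so the leaves of the legs in a nonempty vertex cover control $G$.
\end{proof}

\noindent\textbf{Example 1.} Take legs of sizes $2,3,6$. The numbers $q_i=5,7,13$ are pairwise coprime, so there is no set of type (i). But $n=12$ and 3 is central. Put $y(v_0)=1$ and, reading from the leaves, put
\[(-1,0),\qquad(-1,0,1),\qquad(1,0,-1,-1,0,1)\]
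on the legs. This is an eigenvector for $\lambda=1$, and its support is the only MPCVS. Exactly eight vertices can serve as a single leader. So the sets lying in two legs do not account for all MPCVSs of a generalized star, contrary to a statement in \cite[Example 2]{DYX}.

\section{Minimal Perfect Critical Vertex Set of Subdivided Graphs}\label{sec:sub}

Fix a connected graph $H$ with at least one edge, and orient its edges. For a vector $\ell=(\ell_e)$ of positive integers, let $H(\ell)$ be obtained by replacing each edge $e=(a,b)$ by a path $P_e$ with $\ell_e$ edges. The vertices of $P_e$ have positions $0,\dots,\ell_e$, from $a$ to $b$. In this section $G=H(\ell)$.

\subsection{Spectral Properties}
Write an eigenvalue as $\lambda=2-z-z^{-1}$ with $z\in\Qb$. The values $z=1$ and $z=-1$ correspond to $\lambda=0$ and $\lambda=4$. Along $P_e$ an eigenvector satisfies $y_{e,j-1}+y_{e,j+1}=(z+z^{-1})y_{e,j}$. So there are unique $\alpha_e,\beta_e$ with
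\begin{equation}\label{eq:edge}
y_{e,j}=\begin{cases}\alpha_ez^j+\beta_ez^{-j},&z\ne\pm1,\\(\alpha_e+\beta_ej)z^j,&z=\pm1.\end{cases}
\end{equation}

\begin{lemma}\label{lem:zeros}
If $y_{e,j_0}=0$, then the zeros of $\mathbf y$ on $P_e$ are the positions in $j_0+A$, where $A$ is a subgroup of $\mathbb Z$. If $\mathbf y$ is not identically zero on $P_e$, then $A=\{k:z^{2k}=1\}$ for $z\ne\pm1$, and $A=\{0\}$ for $z=\pm1$.
\end{lemma}

\begin{proof}
By \eqref{eq:edge}, $y_{e,j_0+k}$ is a constant multiple of $z^k-z^{-k}$ in the first case, and of $kz^k$ in the second. If the constant is zero, take $A=\mathbb Z$.
\end{proof}

This reduces every leader set to one of bounded size. Let $C\ne\emptyset$. Whenever $C$ has $r\ge3$ inner vertices of a path $P_e$, in positions $j_1<\dots<j_r$, replace them by the two positions
\[j_1\quad\text{and}\quad j_1+\gcd(j_2-j_1,\dots,j_r-j_1).\]
Call the resulting set $C'$. By Lemma \ref{lem:zeros}, an eigenvector vanishes on $C$ if and only if it vanishes on $C'$. Adding the vertices of $C'$ to $H$, we can write $G=H'(\ell')$, where $C'\subseteq V(H')$ and $H'$ arises from $H$ by subdividing each edge at most twice. We call $\sigma=(H',C')$ the \emph{pattern} of $C$, and $\ell'$ its \emph{length vector}. For fixed $H$ there are at most $2^{|V(H)|}3^{|E(H)|}$ patterns.

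For $a\in\mathbb Z^k$ and a scalar $z$, write $z^a=(z^{a_1},\dots,z^{a_k})$. For a point $x$ and $b\in\mathbb Z^k$, write $x^b=\prod_i x_i^{b_i}$. A \emph{variety} will mean the common zero set in $(\Qb)^k$ of finitely many Laurent polynomials with rational coefficients.

\begin{lemma}\label{lem:variety}
For each pattern $\sigma=(H',C')$ there are a variety $X_\sigma$ and a matrix $\mathbf M_\sigma(\ell')$ of fixed size such that, for every $\ell'$:
\begin{itemize}
\item[(i)] for $z\in\Qb\setminus\{\pm1\}$, some eigenvector of $H'(\ell')$ for $2-z-z^{-1}$ vanishes on $C'$ if and only if $(z,z^{\ell'})\in X_\sigma$;
\item[(ii)] some eigenvector for $4$ vanishes on $C'$ if and only if the columns of $\mathbf M_\sigma(\ell')$ are linearly dependent.
\end{itemize}
The entries of $\mathbf M_\sigma(\ell')$ are fixed integer combinations of the numbers $1$, $(-1)^{\ell'_e}$ and $(-1)^{\ell'_e}\ell'_e$.
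\end{lemma}

\begin{proof}
Take as unknowns $y_a$ for $a\in V(H')$ and $\alpha_e,\beta_e$ for $e\in E(H')$. Substitute \eqref{eq:edge} into the equations
\begin{gather*}
y_{e,0}=y_a,\quad y_{e,\ell'_e}=y_b\quad(e=(a,b)),\qquad y_c=0\quad(c\in C'),\\
(\deg a-\lambda)y_a=\sum_{e\text{ leaving }a}y_{e,1}+\sum_{e\text{ entering }a}y_{e,\ell'_e-1}\quad(a\in V(H')).
\end{gather*}
The solutions correspond bijectively to the complex vectors with $\mathbf{Ly}=\lambda\mathbf y$ that vanish on $C'$. Since $\mathbf L$ is real and symmetric, a nonzero such vector yields a real one.

For $z\ne\pm1$, the coefficients are fixed integer Laurent polynomials in $z$ and the numbers $w_e=z^{\ell'_e}$. There are at least as many equations as unknowns. So (i) holds with $X_\sigma$ defined by the maximal minors, as polynomials in independent variables $z,w_e$. For $z=-1$, the coefficient matrix is $\mathbf M_\sigma(\ell')$.
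\end{proof}

We use two theorems from Diophantine geometry. A \emph{torsion coset} will mean a set $\{x:x^{b_1}=\zeta_1,\dots,x^{b_r}=\zeta_r\}$, where $b_i\in\mathbb Z^k$ and the $\zeta_i$ are roots of unity.

\begin{proposition}[Laurent \cite{Laurent}]\label{prop:laurent}
Every variety $X$ contains finitely many torsion cosets which together contain all points of $X$ whose coordinates are roots of unity.
\end{proposition}

\begin{proposition}[Bombieri and Zannier; see {\cite[Theorem 4.1]{BMZ}, \cite[Theorem 3.1]{ALS}}]\label{prop:bz}
Let all components of a variety $Y\subseteq(\Qb)^k$ have codimension at least 2. There is a finite set $B\subseteq\mathbb Z^k\setminus\{0\}$ with the following property. If $a\in\mathbb Z^k$ and $z^a\in Y$ for some $z\in\Qb$ that is not a root of unity, then $b\cdot a=0$ for some $b\in B$.
\end{proposition}

\subsection{Equivalence Characterization}

\begin{definition}
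A \emph{gcd test} on $\mathbb Z^k$ consists of affine functions $u_1,\dots,u_r$ with integer coefficients and a modulus $N\ge1$. At a point $a$, let $g=\gcd(u_1(a),\dots,u_r(a))$. The \emph{outcome} is the number $\min\{g,3\}$ together with, if $g>0$, the residues of $u_1(a)/g,\dots,u_r(a)/g$ modulo $N$. A subset of $\mathbb Z^k$ is \emph{arithmetic} if membership is determined by the outcomes of finitely many gcd tests.
\end{definition}

A test has finitely many possible outcomes. Arithmetic sets are closed under Boolean operations and under preimages by integer affine maps. The solution set of an integer linear equation is arithmetic.

The next proof follows the reduction of dimension used in \cite{FGS,ALS}.

\begin{lemma}\label{lem:arith}
For $X\subseteq(\Qb)^k$ let
\[U(X)=\{a\in\mathbb Z^k: z^a\in X\text{ for some }z\in\Qb\setminus\{\pm1\}\}.\]
If $X$ is a torsion coset or a variety, then $U(X)$ is arithmetic.
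\end{lemma}

\begin{proof}
\emph{Case 1: a torsion coset.} Choose $N$ with $\zeta_i^N=1$ for all $i$. Put $u_i=b_i\cdot a$ and $g=\gcd(u_1,\dots,u_r)$. We must solve $z^{u_i}=\zeta_i$ for all $i$. If $g=0$, this is possible exactly when all $\zeta_i$ equal 1. If $g>0$, the equations say that $\eta=z^g$ satisfies $\eta^{u_i/g}=\zeta_i$. These exponents have gcd 1, so $\eta^N=1$. Hence the set of admissible $\eta$ depends only on the residues of the $u_i/g$ modulo $N$. Finally, $z^g=\eta$ has a solution $z\ne\pm1$ exactly when $g\ge3$, or $g=2$ and $\eta\ne1$, or $g=1$ and $\eta\ne\pm1$. So one gcd test suffices.

\emph{Case 2: the zero set of one nonzero Laurent polynomial $F$.} Let $F$ have $K$ terms, so that $F(z^a)=\sum_{i=1}^Kc_iz^{e_i\cdot a}$. We have $a\notin U(X)$ if and only if this Laurent polynomial in $z$ has the form
\begin{equation}\label{eq:form}
cz^s(z-1)^u(z+1)^w,\qquad c\ne0.
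\end{equation}
A nonzero Laurent polynomial with at most $K$ terms has no nonzero root of multiplicity $K$ or more. Indeed, applying $(z\,d/dz)^j$ for $0\le j<K$ at such a root gives a Vandermonde system that forces all terms to vanish. So $u,w<K$ in \eqref{eq:form}, and its exponents differ by at most $2K$.

Now record which of the finitely many equations $(e_i-e_j)\cdot a=\delta$ with $|\delta|\le2K$ hold. This determines which terms merge, which survive, and whether the surviving exponents differ by at most $2K$. If they do, it determines $F(z^a)$ up to a power of $z$. So it decides whether \eqref{eq:form} holds.

\emph{Case 3: any variety.} We use induction on $k$. The claim is trivial if $k=0$ or all defining polynomials are zero. Otherwise let $F$ be their greatest common divisor. Then $X=\{F=0\}\cup Y$, where $Y$ is defined by the quotients. These have no common factor, so every component of $Y$ has codimension at least 2. Take the cosets $R_1,\dots,R_s\subseteq X$ of Proposition \ref{prop:laurent}, and the set $B$ given by Proposition \ref{prop:bz} for $Y$. Then
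\[U(X)=U(\{F=0\})\cup\bigcup_{i=1}^sU(R_i)\cup\bigcup_{b\in B}\bigl(U(X)\cap b^\perp\bigr).\]
By Cases 1 and 2, only the last sets remain to be treated.

The lattice $b^\perp\subseteq\mathbb Z^k$ is a direct summand. So $b^\perp=J\mathbb Z^{k-1}$ for an integer matrix $J$ with an integer left inverse $J'$. Let $X'\subseteq(\Qb)^{k-1}$ be the preimage of $X$ under the monomial map whose exponent vectors are the rows of $J$. This is a variety, and $z^{Ja'}\in X$ if and only if $z^{a'}\in X'$. Hence
\[U(X)\cap b^\perp=\{a: b\cdot a=0,\ J'a\in U(X')\},\]
which is arithmetic by induction.
\end{proof}

\begin{theorem}\label{thm:test}
Let $H$ be a connected graph. For each of its finitely many patterns $\sigma$ there is an arithmetic set $U_\sigma$ with the following property. Let $C$ be any nonempty vertex set of any subdivision $H(\ell)$, with pattern $\sigma$ and length vector $\ell'$. Then $C$ controls $H(\ell)$, or equivalently $V\setminus C$ is not critical, if and only if
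\begin{itemize}
\item[(i)] $\ell'\notin U_\sigma$, and
\item[(ii)] $\mathbf M_\sigma(\ell')$ has full column rank.
\end{itemize}
\end{theorem}

\begin{proof}
Put $U_\sigma=\{\ell':(1,\ell')\in U(X_\sigma)\}$. This set is arithmetic by Lemma \ref{lem:arith}. By Lemma \ref{lem:variety}, condition (i) says that no eigenvector with eigenvalue outside $\{0,4\}$ vanishes on $C$, and (ii) says the same for the eigenvalue 4. Eigenvectors for 0 are constant and vanish nowhere. Now apply Proposition \ref{prop:pbh}.
\end{proof}

For fixed $H$, controllability is therefore decided by $O(|C|)$ gcd computations and arithmetic operations on integers of $O(\log n)$ bits.

The next theorem extends the primality condition of \cite[Theorem 3]{DYX}. The idea is that a suitable power of $z$ stays in the same torsion coset and produces an eigenvector with more zeros.

\begin{theorem}\label{thm:prime}
For every connected graph $H$ there is an integer $N(H)\ge1$ with the following property. Let $S$ be an MPCVS of any subdivision $H(\ell)$. Suppose that a path $P_e$ meets $S$ and has at least two vertices outside $S$. Then:
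\begin{itemize}
\item[(i)] the vertices of $P_e$ outside $S$ are exactly those whose positions lie in one residue class modulo some $h\ge2$;
\item[(ii)] either $h$ is a prime, or every prime factor of $h$ divides $N(H)$.
\end{itemize}
\end{theorem}

\begin{proof}
Apply Proposition \ref{prop:laurent} to each of the finitely many varieties $X_\sigma$. Let $N=N(H)$ be a common multiple of the orders of all the $\zeta_i$ that define the resulting cosets.

Let $\mathbf y$ be an eigenvector with support $S$ and eigenvalue $2-z-z^{-1}$. On $P_e$ it has two zeros and is not identically zero. By Lemma \ref{lem:zeros}, $z^2$ has finite order $h\ge2$, and (i) holds. Let $j_0$ and $j_0+h$ be two consecutive zeros on $P_e$.

Let $\sigma$ and $\ell'$ be the pattern and length vector of $C=V\setminus S$. By Lemma \ref{lem:variety}, $(z,z^{\ell'})\in X_\sigma$. Its coordinates are roots of unity, so it lies in one of the chosen cosets $R\subseteq X_\sigma$.

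Suppose that $h$ is composite and has a prime factor $p\nmid N$. By the Chinese remainder theorem, choose $k$ with
\[k\equiv1\pmod N,\qquad k\equiv p\pmod{p^2},\]
and with $k\equiv1$ modulo every other prime factor of $h$. Then $\gcd(k,h)=p$. Put $\tilde z=z^k$. Since $\zeta_i^k=\zeta_i$ for all $i$, the point $(\tilde z,\tilde z^{\ell'})$ also lies in $R$. Moreover $\tilde z^2$ has order $h/p>1$, so $\tilde z\ne\pm1$.

By Lemma \ref{lem:variety}, some eigenvector $\tilde{\mathbf y}$ for $2-\tilde z-\tilde z^{-1}$ vanishes on $C'$, and hence on $C$. It vanishes in position $j_0$ of $P_e$, so by Lemma \ref{lem:zeros} it also vanishes in position $j_0+h/p$. That vertex belongs to $S$. Thus the support of $\tilde{\mathbf y}$ is a proper subset of $S$, which contradicts minimality.
\end{proof}

\subsection{An Example with a Composite Gap}
The second alternative in Theorem \ref{thm:prime}(ii) is needed, even for trees.

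\medskip
\noindent\textbf{Example 2.} Take a path $w_0w_1\cdots w_{17}$. Attach to each of $w_0$ and $w_{17}$ one leg of size 1 and one leg of size 2. We claim that $S=V\setminus\{w_1,w_{16}\}$ is an MPCVS. Its gap is 15.

The $4\times4$ principal submatrix of $\mathbf L$ on $w_0$ and its legs has as characteristic polynomial the quartic in \eqref{eq:e8}. Its roots are the numbers $2-z-z^{-1}$ with $z$ of order 15. They have degree 4, so they are not roots of $\phi_1$ or $\phi_2$. By \eqref{eq:leg}, the eigenvectors of this block have no zero entry. Put $y(w_j)=\sin(2\pi(j-1)/15)$ and extend it to both ends by suitably scaled block eigenvectors for $2-2\cos(2\pi/15)$. This gives an eigenvector with support $S$.

Conversely, let an eigenvector vanish at $w_1$ and $w_{16}$. If it vanished at $w_0$ or $w_{17}$, it would vanish on the whole path. At each end, the two legs would then be both zero or both nonzero, and the latter is impossible because $\phi_1$ and $\phi_2$ have no common root. So it is nonzero at $w_0$ and $w_{17}$, and restricts to an eigenvector of each block. Then $z$ has order 15, and by Lemma \ref{lem:zeros} the support is all of $S$.

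\section{Minimum Leader Sets of Trees}\label{sec:tree}

Now let $G$ be any tree, with a fixed root. Let $T_v$ be the set consisting of $v$ and its descendants. We locate leaders without listing the MPCVSs. The algorithm repeatedly cuts off a lowest subtree that needs several leaders, an idea used for multicuts in \cite{CFR}. Within such a subtree it uses the classical maximal matching bound for vertex cover.

\subsection{Local Properties}
The eigenvalue equations give at once the following standard fact.
\begin{quote}
$(*)$ If an eigenvector $\mathbf y$ vanishes at $u$ and at the parent of $u$, then $\mathbf y_{T_u}$ is zero or an eigenvector.
\end{quote}
So cutting off a subtree costs two leaders. The next lemma saves those two elsewhere.

\begin{lemma}\label{lem:local}
Let $X\subseteq T_v$ satisfy $\tau(X)\ge2$, and let $\tau(X\cap T_u)\le1$ for every child $u$ of $v$. In polynomial time one can find a set $D$ with $|D|\le2\tau(X)-2$ such that $X\setminus(D\cup\{v\})$ is not critical.
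\end{lemma}

\begin{proof}
Write $X_u=X\cap T_u$. Form a graph on the children $u$ with $\tau(X_u)=0$, joining $u$ and $u'$ when $X_u\cup X_{u'}$ is critical. Choose a maximal matching in it. Define \emph{blocks} $Y_1,\dots,Y_m$, each with a set $D_k$ of at most two vertices, as follows.
\begin{itemize}
\item A child $u$ with $\tau(X_u)=1$ gives the block $X_u$ and the set $\{u,c_u\}$, where $\{c_u\}$ is optimal for $X_u$.
\item A matched pair $u,u'$ gives the block $X_u\cup X_{u'}$ and the set $\{u,u'\}$.
\end{itemize}
The blocks are disjoint critical sets, so $\tau(X)\ge m$ by \eqref{eq:super}. Let $\mathbf y$ be an eigenvector supported in $X\setminus\{v\}$.

\emph{Claim 1. If $\mathbf y$ vanishes on $D_k$, then it vanishes on $Y_k$.} Let $u$ be a child that defines this block. Since $y(u)=y(v)=0$, the vector $\mathbf y_{T_u}$ is zero or an eigenvector by $(*)$. It is supported in $X_u\setminus\{c_u\}$ for the first kind of block, and in $X_u$ for the second. Neither set is critical, so $\mathbf y_{T_u}=\mathbf 0$.

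\emph{Claim 2. The vector $\mathbf y$ does not vanish on all blocks.} Otherwise it is supported in the sets $X_u$ of unmatched children with $\tau(X_u)=0$. For such a child, $\mathbf y_{T_u}\ne\mathbf 0$ implies $y(u)\ne0$, by $(*)$. The equation at $v$ says that the values at the children sum to zero. So two unmatched children $u,u'$ have nonzero values. The vector
\[y(u')\,\mathbf y_{T_u}-y(u)\,\mathbf y_{T_{u'}}\]
satisfies the eigenvalue equation at every vertex, including $v$. Hence $X_u\cup X_{u'}$ is critical, which contradicts the maximality of the matching.

Call $D$ \emph{valid} if $X\setminus(D\cup\{v\})$ is not critical. By the two claims, $D_1\cup\dots\cup D_m$ is valid. If $m\ge2$, test all sets
\begin{equation}\label{eq:cand}
\{a,b\}\cup D_3\cup\dots\cup D_m,\qquad a\in Y_1,\ b\in Y_2.
\end{equation}
Return a valid one if there is one; it has size at most $2m-2\le2\tau(X)-2$. In all other cases return $D_1\cup\dots\cup D_m$. It remains to show that $\tau(X)\ge m+1$ in those cases.

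Suppose that $\tau(X)=m$. Then $m\ge2$, and an optimal set $D^*$ for $X$ consists of exactly one vertex from each block. Let $a$ and $b$ be its vertices in $Y_1$ and $Y_2$. By Claim 1, an eigenvector supported in $X\setminus\{v\}$ that vanishes on the set \eqref{eq:cand} vanishes on all of $D^*$. There is no such eigenvector. So this set is valid, and the test succeeds.
\end{proof}

\subsection{Algorithm}

\begin{center}
\begin{tabular}{l}
\hline
\textbf{Algorithm I}\\
\hline
1: input: a rooted tree $G=(V,E)$\\
2: initialize: $W=V$, $C=\emptyset$\\
3: while $\tau(W)\ge2$ do\\
4: \qquad choose a deepest $v$ with $\tau(W\cap T_v)\ge2$, and put $X=W\cap T_v$\\
5: \qquad find $D$ by Lemma \ref{lem:local}\\
6: \qquad add to $C$ the set $D$, the vertex $v$, and the parent of $v$ if it exists\\
7: \qquad $W=W\setminus T_v$\\
8: end while\\
9: add to $C$ an optimal set for $W$\\
10: output: $C$\\
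\hline
\end{tabular}
\end{center}

\begin{theorem}\label{thm:alg}
\begin{itemize}
\item[(i)] For every tree, Algorithm I returns in polynomial time a controlling set of size at most $2\tau(V)$.
\item[(ii)] For fixed $\Delta$ and $\varepsilon>0$, a controlling set of size at most $(1+\varepsilon)\tau(V)$ can be found in polynomial time in trees of maximum degree at most $\Delta$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Every round shrinks $W$, so the time is polynomial by Remark \ref{rem:poly} and Lemma \ref{lem:local}. We show by induction that, after each round, every eigenvector vanishing on $C$ is supported in $W$. This is clear at the start. Let $\mathbf y$ vanish on the new $C$. It is supported in the old $W$, so $\mathbf y_{T_v}$ is supported in $X\setminus(D\cup\{v\})$, which is not critical. Also $\mathbf y_{T_v}$ is zero or an eigenvector, by $(*)$ or because $v$ is the root. Hence $\mathbf y_{T_v}=\mathbf 0$, as required. After line 9 no eigenvector vanishes on $C$, so $C$ controls $G$.

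A round adds at most $|D|+2\le2\tau(X)$ vertices. The sets $X$ of the different rounds and the final $W$ are pairwise disjoint. So $|C|\le2\tau(V)$ by \eqref{eq:super}.

(ii) Replace the threshold 2 in lines 3 and 4 by an integer $K\ge2/\varepsilon$. Then $\tau(X\cap T_u)\le K-1$ for each child $u$ of $v$. By $(*)$, no eigenvector supported in $X$ can vanish at $v$, at all its children, and on optimal sets for all the $X\cap T_u$. So $\tau(X)\le1+\Delta K$, and in line 5 we can take an optimal set $D$ for $X$, by Remark \ref{rem:poly}. A round now adds at most $\tau(X)+2\le(1+\varepsilon)\tau(X)$ vertices. The rest of the proof is unchanged.
\end{proof}

\subsection{Hardness}
Minimum vertex cover is NP-hard on graphs of maximum degree 3 \cite{GJS}. Assuming the Unique Games Conjecture, for every $\varepsilon>0$ there is a $\Delta$ such that approximating it within $2-\varepsilon$ on graphs of maximum degree $\Delta$ is NP-hard under randomized reductions \cite{AKS}. We transfer these results by an encoding with primes, in the spirit of Plaisted \cite{Plaisted}.

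\begin{theorem}\label{thm:hard}
Finding the minimum number of leaders is NP-hard for generalized stars, even when the input lists all vertices and edges. Assuming the Unique Games Conjecture, for every $\varepsilon>0$ it is NP-hard under randomized reductions to approximate this number within $2-\varepsilon$.
\end{theorem}

\begin{proof}
Fix $\Delta$. Let $\Gamma_0$ be a graph on $\{1,\dots,t\}$ with $M\ge1$ edges, maximum degree at most $\Delta$, and no isolated vertex. Label its edges $e$ by the first $M$ odd primes $p_e$, and put
\[q_i=\prod_{e\ni i}p_e,\qquad n_i=\frac{q_i-1}2.\]
Each $p_e$ is $O(M^2)$. So the generalized star with these legs has $O(tM^{2\Delta})$ vertices and is built in polynomial time. Its graph $\Gamma$ is $\Gamma_0$. By Corollary \ref{cor:star} its minimum number of leaders is $\mathrm{vc}(\Gamma_0)$, and any controlling set yields a vertex cover that is no larger. Both claims follow from the results quoted above.
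\end{proof}

\section{Conclusion}\label{sec:end}
The arithmetic that locates leaders on a path extends to the subdivisions of every fixed connected graph. Controllability is decided by finitely many gcd tests and a rank condition at the eigenvalue 4. The gaps of an MPCVS are prime unless they are built from finitely many exceptional primes. For generalized stars the MPCVSs are completely explicit. For arbitrary trees the minimum number of leaders is NP-hard to find and can be approximated within a factor 2. This factor is optimal if the Unique Games Conjecture holds and $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

We have not bounded $N(H)$ or the number of gcd tests in terms of $H$. We also do not know whether the exact minimum can be found in polynomial time on trees of bounded degree.

\begin{thebibliography}{99}
\bibitem{ALS} F. Amoroso, L. Leroux, M. Sombra, Overdetermined systems of sparse polynomial equations, \emph{Found. Comput. Math.} 15 (2015); arXiv:1307.5788.
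\bibitem{AKS} P. Austrin, S. Khot, M. Safra, Inapproximability of vertex cover and independent set in bounded degree graphs, \emph{Theory of Computing} 7 (2011), 27--43.
\bibitem{BK} A. Bahmani, D. Kiani, Structure of trees with respect to nodal vertex sets, arXiv:1907.12062.
\bibitem{Survey} L. Ballotta et al., Sparsity in control problems: recent trends and open challenges, arXiv:2610.09787.
\bibitem{BMZ} E. Bombieri, D. Masser, U. Zannier, Anomalous subvarieties: structure theorems and applications, \emph{Int. Math. Res. Not.} (2007).
\bibitem{CFR} G. C\u{a}linescu, C. G. Fernandes, B. Reed, Multicuts in unweighted graphs and digraphs with bounded degree and bounded tree-width, \emph{J. Algorithms} 48 (2003), 333--359.
\bibitem{Dai21} L. Dai, Minimum leader selection for structural controllability of undirected graphs with leader-follower framework, arXiv:2112.01169.
\bibitem{Dai22} L. Dai, Minimal leader set for controllability of $k$-distant trees, arXiv:2202.02741.
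\bibitem{DYX} L. Dai, D. Yu, Z. Xie, On the leaders' graphical characterization for controllability of path related graphs, arXiv:1906.03384.
\bibitem{Fiedler} M. Fiedler, Eigenvectors of acyclic matrices, \emph{Czechoslovak Math. J.} 25 (1975), 607--618.
\bibitem{FGS} M. Filaseta, A. Granville, A. Schinzel, Irreducibility and greatest common divisor algorithms for sparse polynomials, in \emph{Number Theory and Polynomials}, Cambridge Univ. Press, 2008.
\bibitem{GJS} M. R. Garey, D. S. Johnson, L. Stockmeyer, Some simplified NP-complete graph problems, \emph{Theoret. Comput. Sci.} 1 (1976), 237--267.
\bibitem{Hsu} S.-P. Hsu, A necessary and sufficient condition for the controllability of single-leader multi-chain systems, \emph{Int. J. Robust Nonlinear Control} 27 (2017).
\bibitem{JLY} Z. Ji, H. Lin, H. Yu, Leaders in multi-agent controllability under consensus algorithm and tree topology, \emph{Systems Control Lett.} 61 (2012), 918--925.
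\bibitem{Laurent} M. Laurent, \'Equations diophantiennes exponentielles, \emph{Invent. Math.} 78 (1984), 299--327.
\bibitem{NP} G. Notarstefano, G. Parlangeli, Controllability and observability of grid graphs via reduction and symmetries, \emph{IEEE Trans. Automat. Control} 58 (2013); arXiv:1203.0129.
\bibitem{Ol} A. Olshevsky, Minimal controllability problems, \emph{IEEE Trans. Control Netw. Syst.} 1 (2014), 249--258.
\bibitem{Par25} G. Parlangeli, Laplacian controllability and observability of multi-agent systems: recent advances in tree graphs, \emph{Algorithms} 18 (2025), 239.
\bibitem{PN} G. Parlangeli, G. Notarstefano, On the reachability and observability of path and cycle graphs, \emph{IEEE Trans. Automat. Control} 57 (2012), 743--748.
\bibitem{Plaisted} D. A. Plaisted, Sparse complex polynomials and polynomial reducibility, \emph{J. Comput. System Sci.} 14 (1977), 210--221.
\bibitem{Smith} J. H. Smith, Some properties of the spectrum of a graph, in \emph{Combinatorial Structures and their Applications}, Gordon and Breach, 1970, 403--406.
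\bibitem{Tanner} H. G. Tanner, On the controllability of nearest neighbor interconnections, \emph{Proc. 43rd IEEE Conf. Decision and Control}, 2004, 2467--2472.
\end{thebibliography}

\end{document}
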